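\documentclass[fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsfonts,indentfirst,booktabs}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\allowdisplaybreaks
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof }}
\newcommand{\qed}{\hfill$\square$}
\begin{document}

\title{\bf The price of a wrong propensity score:\\ sharp variance bounds for doubly robust estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the outcome regression is correct and the propensity score is misspecified, the asymptotic variance of the doubly robust estimator of the average treatment effect can lie on either side of the semiparametric efficiency bound. We determine how far above the bound it can lie. For a single-index propensity score and constant error variances within arms, the variance is at most $4/3$ times the bound, however wrong the index is, and $4/3$ cannot be improved. For an arbitrary working propensity score and arbitrary error variances, we find the sharp constant as a function of the degree of heteroscedasticity and of one calibration ratio, which can be estimated without knowing the true propensity score. It follows that, with a generalized linear outcome model, rescaling the weights by one number per arm secures the factor $4/3$ for any propensity model. Under constant error variances, we also characterize the covariate distributions for which a wrong index can never increase the variance. A finite-sample version of the bound and a worked example are included.

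\medskip\noindent
{\bf Keywords:} Average treatment effect; Calibration; Doubly robust estimation; Kantorovich inequality; Single-index model; Super-efficiency
\end{abstract}

\section{Introduction}
The doubly robust estimator of \cite{rrz} combines a propensity score ($PS$) model with an outcome regression ($OR$) model, and it is consistent for the average treatment effect if either is correct. If both are correct, its asymptotic variance $\Sigma$ equals the efficiency bound $\Sigma_1$ of \cite{hahn}. Guo, Ye, Fan and Zhu \cite{guo} calculated $\Sigma$ for the nine pairings of parametric, single-index and nonparametric fits. A wrong $OR$ model always gives $\Sigma\ge\Sigma_1$. For a wrong $PS$ model they found an example with $\Sigma<\Sigma_1$, and they left the general comparison open for the four pairings that involve no fully nonparametric fit (their Theorem~3 and Remark~3).

We ask how much a wrong $PS$ model can cost, that is, how large $\Sigma/\Sigma_1$ can be. The literature suggests that there is no limit. Misspecified inverse weights can be very unstable, see \cite{ks}, and small errors in the propensity score can inflate the error by an arbitrary factor, see \cite{kmz}. The positive results that we know of make other comparisons. Tan \cite{tan} bounds $\Sigma$ from below by the variance of the efficient regression estimator. Lyu and Liu \cite{ll} construct an estimator that improves on the usual one under a wrong $PS$ model. Particular super-efficient choices of $PS$ model are given in \cite{bcv} and \cite{dvw}. Asymptotic normality with one inconsistent nuisance estimator is established in \cite{bcvg} and \cite{vlc}, and the role of overlap is examined in \cite{ytl}. We have not found a universal upper bound on $\Sigma/\Sigma_1$ in earlier work.

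Such a bound exists, and it separates the parametric from the single-index $PS$ models of \cite{guo}. Our results are the following.
\begin{itemize}
\item With a single-index $PS$ model, a least squares $OR$ fit and constant error variances within arms, $\Sigma\le\frac43\Sigma_1$. This holds for every true propensity score, every index and every dimension, and the constant is sharp.
\item In general the sharp constant for each arm is an explicit function $\Gamma(\lambda,\kappa)$. Here $\kappa$ is the ratio of the largest to the smallest error variance, and $\lambda$ is an estimable measure of miscalibration. A logistic fit can have any $\lambda$, while a single-index fit always has $\lambda=1$.
\item With a generalized linear $OR$ model, a scalar rescaling of the weights gives $\Sigma\le\frac43\Sigma_1$ for any $PS$ model and any $\kappa$.
\item Under constant variances, the worst case for a given covariate distribution within an arm is determined by the canonical correlations between the two models. A wrong index can never hurt in that arm exactly when the two associated projections commute.
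\end{itemize}
For constant variances, the comparison left open in \cite{guo} comes out as follows. The estimators are numbered as in that paper.
\begin{center}
\begin{tabular}{llll}
\toprule
Estimator & Wrong $PS$ model & Correct $OR$ model & $\Sigma/\Sigma_1$ is at most\\
\midrule
$\hat\Delta_5$, $\hat\Delta_9$ & single-index & linear, single-index & $4/3$\\
$\hat\Delta_1$, $\hat\Delta_6$ & logistic & linear, single-index & $4/(4-\lambda^2)$ if $\lambda\le\sqrt2$, else $\lambda^2$\\
\bottomrule
\end{tabular}
\end{center}
In the last row, $\lambda$ is the larger of its values in the two arms.

The explanation is that a single-index fit replaces the true inverse propensity score by an orthogonal projection of it, and the $OR$ fit applies a second projection. The unweighted geometry of two projections is known. In particular, the inequality $\|I-QP\|^2\le4/3$ for orthogonal projections $P,Q$ follows easily from \cite{halmos}, or from the cardioid described in \cite{rhy} and \cite{hry}. Unequal variances call for a Kantorovich-type extension of it, which we prove. For sharpness, its extremal configurations must also be realized by actual populations and fits.

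Section 2 defines the estimators and Section 3 states the results. Section 4 works out an example, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{Doubly Robust Estimation}
\subsection{Notation and setup}
Let $X$ be a covariate vector, $D\in\{0,1\}$ the treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $Y=Y(D)$. We observe $n$ independent copies $(x_i,d_i,y_i)$ of $(X,D,Y)$ and write $\Dn=\{(x_i,d_i)\}_{i=1}^n$. The target is $\Delta=\E[Y(1)-Y(0)]$. For $j=0,1$, put $D_j=1\{D=j\}$, $d_{ji}=1\{d_i=j\}$,
\[
p_j(X)=P(D=j|X),\qquad m_j(X)=\E[Y(j)|X],\qquad \sigma_j^2(X)=\Var[Y(j)|X],
\]
and $\epsilon_{ji}=d_{ji}[y_i-m_j(x_i)]$.

\begin{assumption}\label{a1}
Given $X$, the treatment is independent of the potential outcomes. The vector $X$ is bounded, each $p_j$ is bounded away from $0$, and each $\sigma_j^2$ is bounded away from $0$ and $\infty$.
\end{assumption}

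Let $\mathcal H_j$ be the Hilbert space of functions of $X$ with inner product $\ip{f}{f'}_j=\E[D_jf(X)f'(X)]$. The true weight $\omega_j=1/p_j$ satisfies $\ip{\omega_j}{f}_j=\E f(X)$. In this notation the efficiency bound is
\[
\Sigma_1=\Var[m_1(X)-m_0(X)]+V_0^*+V_1^*,\qquad V_j^*=\|\sigma_j\omega_j\|_j^2 .
\]

\subsection{Working models and their assumptions}
Given a fitted propensity score $\hat p$, put $\hat a_1=1/\hat p$ and $\hat a_0=1/(1-\hat p)$. The doubly robust estimator is
\begin{equation}\label{dr}
\hat\Delta=\hat\theta_1-\hat\theta_0,\qquad
\hat\theta_j=\frac1n\sum_{i=1}^n\Big\{\hat m_j(x_i)+d_{ji}\hat a_j(x_i)[y_i-\hat m_j(x_i)]\Big\}.
\end{equation}
Other positive weights $\hat a_j$ are allowed as well. They need only converge to some limit, at no particular rate.

\begin{assumption}\label{a2}
The weights $\hat a_j$ are computed from $\Dn$, and $\max_i\hat a_j(x_i)=O_p(1)$. There is a bounded positive function $a_j$ with $n^{-1}\sum_i[\hat a_j(x_i)-a_j(x_i)]^2=o_p(1)$.
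\end{assumption}

Below, $K$ is a symmetric, twice continuously differentiable probability density on $\mathbb R$ that vanishes outside $[-1,1]$ and has $K(0)>0$. Each bandwidth $b$ satisfies $nb^2\to\infty$ and $nb^4\to0$.

The \emph{logistic} $PS$ model is fitted by maximum likelihood. It satisfies Assumption~\ref{a2} when the expected log-likelihood has a unique maximizer $\beta^*$, since then $\hat\beta\to\beta^*$ in probability, see \cite{white}. The \emph{single-index} $PS$ model is fitted by
\[
\hat p(x)=\frac{\sum_k d_kK(\hat\alpha^T(x_k-x)/b)}{\sum_kK(\hat\alpha^T(x_k-x)/b)} .
\]
Here $\hat\alpha$ is either a fixed vector $\alpha$ or a function of $\Dn$ with $\hat\alpha=\alpha+O_p(n^{-1/2})$. We suppose that $\alpha^TX$ is supported on an interval, with a density bounded away from $0$ and $\infty$ there. Then Assumption~\ref{a2} holds with $1/a_j=P(D=j|\alpha^TX)$, see Section~6.2.1. No relation between $\alpha$ and the true propensity score is assumed.

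\begin{assumption}\label{a3}
In each arm, the $OR$ model is correct and is of one of two types.

(P) $m_j(x)=x^T\gamma_j$, the matrix $\E[D_jXX^T]$ is nonsingular, and $\gamma_j$ is estimated by least squares within the arm.

(S) $m_j(x)=r_j(\alpha_j^Tx)$ with $r_j'$ Lipschitz. Given $D=j$, the index $\alpha_j^TX$ is supported on an interval, where its density is bounded away from $0$ and Lipschitz on each of finitely many subintervals. The fit is
\[
\hat m_j(x)=\frac{\sum_k d_{jk}y_kK(\hat\alpha_j^T(x_k-x)/b)}{\sum_kd_{jk}K(\hat\alpha_j^T(x_k-x)/b)} .
\]
Either $\hat\alpha_j=\alpha_j$, or, with $Z_j=r_j'(\alpha_j^TX)\{X-\E[X|\alpha_j^TX,D=j]\}$,
\begin{equation}\label{sls}
\hat\alpha_j-\alpha_j=\E[D_jZ_jZ_j^T]^{+}\,\frac1n\sum_{i=1}^nZ_j(x_i)\epsilon_{ji}+o_p(n^{-1/2}).
\end{equation}
\end{assumption}

The superscript $+$ denotes the Moore--Penrose inverse. Equation (\ref{sls}) is the usual expansion of semiparametric least squares, see \cite{ichimura}, and we take it as an assumption.

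Each $OR$ fit has an associated orthogonal projection $\Pi_j$ in $\mathcal H_j$. In case (P), its range is spanned by the coordinates of $X$. In case (S), its range is spanned by the functions of $\alpha_j^TX$, together with the coordinates of $Z_j$ if the index is estimated.

Two numbers per arm will govern the comparison with $\Sigma_1$:
\begin{equation}\label{lk}
\lambda_j=\frac{\E[D_ja_j^2(X)]}{\E[a_j(X)]},\qquad
\kappa_j=\frac{\operatorname{ess\,sup}\sigma_j^2}{\operatorname{ess\,inf}\sigma_j^2}.
\end{equation}
We call $\lambda_j$ the calibration ratio. It is consistently estimated by $\sum_id_{ji}\hat a_j^2(x_i)/\sum_i\hat a_j(x_i)$. If $1/a_j=P(D=j|U)$ for some function $U$ of $X$, then conditioning on $U$ gives $\lambda_j=1$. This covers the single-index model and, more generally, every limiting score $\tilde p$ that is calibrated in the sense that $P(D=1|\tilde p(X))=\tilde p(X)$.

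\section{Asymptotic distributions and sharp bounds}
We first write the asymptotic variance in terms of $\Pi_j$.

\begin{theorem}\label{t1}
Under Assumptions 1--3, $\sqrt n(\hat\Delta-\Delta)\xrightarrow{d}N(0,\Sigma)$, where
\begin{equation}\label{h}
\Sigma=\Var[m_1(X)-m_0(X)]+V_0+V_1,\qquad V_j=\|\sigma_jh_j\|_j^2,\qquad h_j=a_j+\Pi_j(\omega_j-a_j).
\end{equation}
\end{theorem}

\begin{remark}\upshape
For known indices, (\ref{h}) restates the variances $\Sigma_4$ and $\Sigma_5$ of \cite{guo}, after reading $-w_0$ for $w_0$ and $1-q_0$ for $q_0$ in their control-arm terms. That paper sets index estimation aside. This is harmless for $\hat\alpha$, but under a wrong $PS$ model $\hat\alpha_j$ adds the term $\ip{\omega_j-a_j}{Z_j}_j^T(\hat\alpha_j-\alpha_j)$ to $\hat\theta_j$. Least squares turns this term into an enlargement of the range of $\Pi_j$.
\end{remark}

For $\lambda>0$ and $\kappa\ge1$, put $\tau=(\kappa-1)/(2\sqrt\kappa)$. For $\psi\in[0,\pi]$, let
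\begin{equation}\label{R}
\begin{split}
&\ell=\cos\psi+\lambda\sin^2(\psi/2),\qquad A=1-\ell\cos\psi,\qquad B=\ell\sin\psi,\\
&R=\tau B+\sqrt{A^2+(1+\tau^2)B^2},\qquad
\Gamma(\lambda,\kappa)=\max\{R^2:\ \psi\in[0,\pi],\ \ell\ge0\}.
\end{split}
\end{equation}
Taking $\psi=\pi/2$ shows that $\Gamma>1$.

\begin{theorem}\label{t2}
Under Assumptions 1--3, $V_j\le\Gamma(\lambda_j,\kappa_j)V_j^*$ for $j=0,1$. Hence
\[
\Sigma\le\max_j\Gamma(\lambda_j,\kappa_j)\,\Sigma_1 .
\]
For constant variances,
\begin{equation}\label{g1}
\Gamma(\lambda,1)=\frac4{4-\lambda^2}\ \text{ if }\lambda\le\sqrt2,\qquad\Gamma(\lambda,1)=\lambda^2\ \text{ if }\lambda\ge\sqrt2 .
\end{equation}
For calibrated scores,
\begin{equation}\label{g2}
\Gamma(1,\kappa)=\frac{u(3u+4)}{(u+1)(3u-1)},\quad\text{where }u\in(\tfrac13,2]\text{ solves }\
\frac{(2-u)^2(u+1)}{(3u-1)(3u+4)}=\frac{(\kappa-1)^2}{4\kappa}.
\end{equation}
In particular, $\hat\Delta_5$ and $\hat\Delta_9$ satisfy $\Sigma\le\frac43\Sigma_1$ whenever $\sigma_0$ and $\sigma_1$ are constant.
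\end{theorem}

\begin{theorem}\label{t3}
These constants are sharp among populations satisfying Assumptions 1--3.

(a) For every $\lambda>0$ and $\kappa\ge1$, there is a sequence of populations along which $\hat\Delta_1$ has $\lambda_1\to\lambda$ and $\kappa_1=\kappa$, and both $V_1/V_1^*$ and $\Sigma/\Sigma_1$ tend to $\Gamma(\lambda,\kappa)$.

(b) For each of $\hat\Delta_5$ and $\hat\Delta_9$, the supremum of $\Sigma/\Sigma_1$ over all indices $\alpha$ and all populations with $\kappa_0,\kappa_1\le\kappa$ equals $\Gamma(1,\kappa)$.
\end{theorem}

\begin{remark}\upshape
Formula (\ref{g2}) gives $\Gamma(1,2)\approx1.713$, $\Gamma(1,4)\approx2.521$, and $\Gamma(1,\kappa)\sim27\kappa/64$ as $\kappa\to\infty$. Combining the unweighted inequality with the bounds on $\sigma_j^2$ would give only $4\kappa/3$. At $\lambda=0$, which corresponds to the pure regression estimator, (\ref{R}) reduces to the Kantorovich constant $(\kappa+1)^2/(4\kappa)$.

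The proof of Theorem~\ref{t2} uses nothing about the estimator beyond the form (\ref{h}). It therefore applies to any estimator with such a variance. An example is the estimator of \cite{bcvg} under a wrong $PS$ model, for which $\Pi_j$ is conditional expectation given $m_j(X)$ within the arm.
\end{remark}

Dividing $\hat a_j$ by the estimate of $\lambda_j$ makes the calibration ratio equal to one. This rescaling is suggested in \cite[Remark 5]{ahrens} as a finite-sample adjustment. By Theorem~\ref{t2}, it gives every $PS$ model the guarantee of a single-index model. If the $OR$ model is fitted efficiently, a variance-weighted rescaling also removes the dependence on $\kappa$.

\begin{corollary}\label{c1}
Let Assumptions 1 and 2 hold. Suppose that $m_j=m(\cdot\,;\gamma_j)$ and $\hat m_j=m(\cdot\,;\hat\gamma_j)$, where $m$ and its first two derivatives in $\gamma$ are bounded for $\gamma$ near $\gamma_j$. Write $\dot m_j$ for the gradient at $\gamma_j$, and suppose that $I_j=\E[D_j\dot m_j\dot m_j^T/\sigma_j^2]$ is nonsingular and
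\[
\hat\gamma_j-\gamma_j=I_j^{-1}\frac1n\sum_{i=1}^n\frac{\dot m_j(x_i)}{\sigma_j^2(x_i)}\epsilon_{ji}+o_p(n^{-1/2}).
\]
Divide $\hat a_j$ in (\ref{dr}) by any consistent estimator of $\lambda_j^\sigma=\E[D_j\sigma_j^2a_j^2]/\E[\sigma_j^2a_j]$. Then $\sqrt n(\hat\Delta-\Delta)$ is asymptotically normal with mean zero and variance at most $\frac43\Sigma_1$.
\end{corollary}

\begin{remark}\upshape
The expansion of $\hat\gamma_j$ is that of maximum likelihood in a correct generalized linear model, such as logistic regression for a binary outcome. There $\lambda_j^\sigma$ can be estimated from the fitted variance function. If the $PS$ model is correct, the ratio defining $\lambda_j^\sigma$ equals one with any positive function in place of $\sigma_j^2$. So the rescaling preserves double robustness, and it preserves efficiency when both models are correct.
\end{remark}

We now turn to the sign of $\Sigma-\Sigma_1$ for constant $\sigma_0,\sigma_1$. Since $h_j=\Pi_j\omega_j+(I-\Pi_j)a_j$ is an orthogonal sum,
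\begin{equation}\label{sign}
\Sigma-\Sigma_1=\sum_j\sigma_j^2\big\{\|(I-\Pi_j)a_j\|_j^2-\|(I-\Pi_j)\omega_j\|_j^2\big\}.
\end{equation}
This involves the unknown $\omega_j$. For a single-index $PS$ model, the worst case can be read from the covariate distribution within the arm alone. Define $G_jf=\E[f(X)|\alpha^TX,D=j]$ and
\[
\phi_j=\max\Big\{\tfrac12\rho\big(\sqrt{4-3\rho^2}-\rho\big):\ \rho\ge0,\ \rho^2\in\operatorname{spec}(\Pi_jG_j\Pi_j)\Big\}.
\]
The numbers $\rho$ are the canonical correlations between the ranges of $G_j$ and $\Pi_j$. Also let
\[
L_j=\E\Big[\frac1{p_j(X)}\Big]-\frac1{P(D=j)},\qquad \Sigma_0=\Sigma_1-\sigma_0^2L_0-\sigma_1^2L_1 .
\]
Thus $\Sigma_0$ is the efficiency bound of a randomized experiment with the same treated fraction.

\begin{theorem}\label{t4}
Let Assumptions 1--3 hold with constant $\sigma_0,\sigma_1$ and a single-index $PS$ model. In case (P), suppose that the regression has an intercept. Then
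\begin{equation}\label{third}
\Sigma_0\ \le\ \Sigma\ \le\ \Sigma_1+\sum_j\phi_j\sigma_j^2L_j\ \le\ \Sigma_1+\tfrac13(\Sigma_1-\Sigma_0).
\end{equation}
Now fix $j$, the law of $X$ given $D=j$, the index $\alpha$ and the projection $\Pi_j$. Then $\phi_j$ is the smallest nonnegative number such that $V_j\le V_j^*+\phi_j\sigma_j^2L_j$ in all populations with these features. Consequently, $V_j\le V_j^*$ in all of them if and only if $G_j\Pi_j=\Pi_jG_j$.
\end{theorem}

\begin{remark}\upshape
By (\ref{third}), a wrong index adds at most one third of the variance that is due to non-random treatment assignment. If $\varepsilon\le p_1\le1-\varepsilon$, the Kantorovich inequality $\E[p_j]\E[1/p_j]\le1/\{4\varepsilon(1-\varepsilon)\}$ then gives $\Sigma\le\{1+(1-2\varepsilon)^2/3\}\Sigma_1$.

For $\hat\Delta_9$ with known indices, the projections commute if the two indices coincide or are independent within the arm. The first case is the mechanism behind \cite{bcv}. It is also the case simulated in \cite{guo}, where the wrong $PS$ index is the outcome index. The least favourable canonical correlation lies between these extremes, at $\rho=1/\sqrt3$.
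\end{remark}

For a stratified propensity score, the inequality holds in every sample.

\begin{theorem}\label{t5}
Let Assumption 1 hold. Partition the covariate space, by any rule based on $\Dn$, into strata that each contain units from both arms. Let $\hat p$ be the treated fraction in the stratum, and let $\hat m_j$ be the linear least squares fit, with a design of full column rank in each arm. Let $\tilde\Delta$ be any estimator that, given $\Dn$, is linear in the outcomes and unbiased for $n^{-1}\sum_i[m_1(x_i)-m_0(x_i)]$ whenever each $m_j$ is a linear function plus stratum effects. Then
\[
\Var(\hat\Delta|\Dn)\le\max_j\Gamma(1,\kappa_j)\,\Var(\tilde\Delta|\Dn).
\]
\end{theorem}

\begin{remark}\upshape
If $X$ is discrete and each observed value occurs in both arms, $\tilde\Delta$ can be the fully nonparametric estimator that stratifies on $X$. The proof writes $\hat\Delta$ as a weighted sum of outcomes, a standard device, see \cite{bdfo}.
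\end{remark}

\section{Numerical illustration}
A population with three equally likely cells already exhibits the constant $4/3$. Let the propensity scores of the cells be $(\varepsilon,2\varepsilon,1/2)$, and let $m_0=m_1$ and $\sigma_0=\sigma_1=1$. The $PS$ index fails to distinguish cells 2 and 3. The correct $OR$ model does not distinguish cells 1 and 2. Section~6.2.3 shows how to realize any two such partitions by covariates for $\hat\Delta_5$ and $\hat\Delta_9$.

In an arm with assignment probabilities $(q_1,q_2,q_3)$, formula (\ref{h}) gives
\[
h=\Big(\frac1{q_1}+c,\ \bar a+c,\ \frac1{q_3}\Big),\qquad \bar a=\frac2{q_2+q_3},\qquad c=\frac{1-q_2\bar a}{q_1+q_2}.
\]
For the treated, the $PS$ model gives cell 2 too little weight. The $OR$ fit restores the missing weight, but spreads it over cells 1 and 2, although the weight of cell 1 was already correct. As $\varepsilon\to0$ we get $\varepsilon h_1\to(4/3,1/3,0)$, so $V_1\sim2/(3\varepsilon)$, while $V_1^*\sim1/(2\varepsilon)$. The control arm stays bounded. Table~1 is evaluated from these formulas and involves no simulation. The last bound in (\ref{third}) is within one percent of $\Sigma$ already at $\varepsilon=0.1$.

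\begin{table}[htbp]
\centering
\caption{Asymptotic variances in the three-cell population}
\begin{tabular}{lccccc}
\toprule
$\varepsilon$ & $\Sigma_0$ & $\Sigma_1$ & $\Sigma$ & $\Sigma_1+(\Sigma_1-\Sigma_0)/3$ & $\Sigma/\Sigma_1$\\
\midrule
0.10 & 5.114 & 7.120 & 7.722 & 7.789 & 1.084\\
0.05 & 5.892 & 12.055 & 14.051 & 14.109 & 1.166\\
0.01 & 6.875 & 52.010 & 67.019 & 67.055 & 1.289\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
When the $OR$ model is correct and $\kappa$ is fixed, a wrong propensity score can cause a large loss of efficiency only through a large calibration ratio. That ratio can be estimated and corrected. Fitting an unknown link corrects it automatically.

The results have three limitations. They assume a correct $OR$ model and say nothing about bias when both models are wrong. The supremum in Theorem~\ref{t3}(b) ranges over all indices, so a particular rule for choosing $\alpha$ might admit a smaller constant. Finally, our extremal populations have weak overlap, and we do not know the best constant at a fixed level of overlap.

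\section{Appendix}
\subsection{A weighted inequality for two projections}
We shall use the following consequence of (\ref{R}):
\begin{equation}\label{quad}
R^2-2\tau RB=A^2+B^2=\sin^2\psi+\lambda^2\sin^4(\psi/2).
\end{equation}

\begin{lemma}\label{l1}
In a real Hilbert space, let $\Pi$ be an orthogonal projection and $S$ a self-adjoint operator with $I\le S\le\kappa I$. If $\|a\|^2\le\lambda\ip a\omega$ and $h=a+\Pi(\omega-a)$, then $\ip{Sh}h\le\Gamma(\lambda,\kappa)\ip{S\omega}\omega$.
\end{lemma}

\pf We may assume that $\|\omega\|=1$ and, since $\Gamma>1$, that $h\ne\omega$. The hypothesis says that $\|a-\lambda\omega/2\|\le\lambda/2$. Write $\omega-h=(I-\Pi)(\omega-a)=ce$ with $c>0$ and $\|e\|=1$, and define $\psi$ by $\cos\psi=\ip\omega e$. As $\Pi e=0$,
\[
c=\ip{\omega-a}e=(1-\lambda/2)\cos\psi-\ip{a-\lambda\omega/2}{e}\le(1-\lambda/2)\cos\psi+\lambda/2=\ell .
\]
So $\ell>0$, and $h$ lies on the segment from $\omega$ to $h^*=\omega-\ell e$. By convexity, it suffices to prove $\ip{Sh^*}{h^*}\le R^2\ip{S\omega}\omega$.

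If $\sin\psi=0$, then $h^*=A\omega$ and $R=|A|$, and we are done. Otherwise choose orthonormal coordinates in the plane of $\omega$ and $e$ such that $\omega=(1,0)$ and $e=(\cos\psi,-\sin\psi)$. Then $h^*=(A,B)$. The matrix
\begin{equation}\label{M}
M=h^*h^{*T}-R^2\omega\omega^T=\begin{pmatrix}A^2-R^2&AB\\AB&B^2\end{pmatrix}
\end{equation}
has determinant $-R^2B^2$ and, by (\ref{quad}), trace $-2\tau RB$. Its eigenvalues are therefore $RB/\sqrt\kappa$ and $-RB\sqrt\kappa$. With $e_+$ and $e_-$ the corresponding unit eigenvectors,
\begin{equation}\label{eq}
\ip{Sh^*}{h^*}-R^2\ip{S\omega}\omega=\frac{RB}{\sqrt\kappa}\big\{\ip{Se_+}{e_+}-\kappa\ip{Se_-}{e_-}\big\}\le0 .
\end{equation}
\qed

\begin{lemma}\label{l2}
Formulas (\ref{g1}) and (\ref{g2}) hold. For $\lambda=1$, the maximizer in (\ref{R}) satisfies $\tan^2(\psi/2)=u$ and $\tau R=\sqrt u\,(2-u)/(3u-1)$.
\end{lemma}

\pf Let $\kappa=1$ and $v=\sin^2(\psi/2)$. Then $R^2=4v-(4-\lambda^2)v^2$. On $[0,1]$ this is largest at $v=2/(4-\lambda^2)$ if $\lambda\le\sqrt2$, and at $v=1$ otherwise. The corresponding values of $\ell$ are $\lambda/(2+\lambda)$ and $\lambda-1$, which are positive. This proves (\ref{g1}).

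Let $\lambda=1$ and $z=\tan(\psi/2)$. Then $\ell=1/(1+z^2)$ and $B=2z/(1+z^2)^2$, and (\ref{quad}) reads
\[
R^2(1+z^2)^2-4\tau Rz-4z^2-z^4=0 .
\]
Since $R=0$ at $\psi=0$ and $R=1$ at $\psi=\pi$, the maximum is interior. Differentiating there gives $\tau R=R^2z(1+z^2)-2z-z^3$. With $u=z^2$, the two equations yield
\[
R^2=\frac{u(3u+4)}{(u+1)(3u-1)},\qquad \tau R=\frac{\sqrt u\,(2-u)}{3u-1}.
\]
As $R>0$ and $\tau\ge0$, we have $1/3<u\le2$. Eliminating $R$ gives the equation in (\ref{g2}). Its left side decreases strictly from $\infty$ to $0$ on this interval, so the root is unique. \qed

\medskip
To turn equality in Lemma~\ref{l1} into a population, we need extremal vectors with positive coordinates. We label the coordinates of $\mathbb R^2$ by $+$ and $-$.

\begin{lemma}\label{l3}
Let $S=\operatorname{diag}(\kappa,1)$. For unit vectors $\mathbf w,\mathbf s,\mathbf t\in\mathbb R^2$, put $\mathbf a=\lambda\ip{\mathbf w}{\mathbf s}\mathbf s$ and $\mathbf h=\mathbf a+\ip{\mathbf w-\mathbf a}{\mathbf t}\mathbf t$. The ratio $\ip{S\mathbf h}{\mathbf h}/\ip{S\mathbf w}{\mathbf w}$ can be made arbitrarily close to $\Gamma(\lambda,\kappa)$ with $w_\pm>0$, $s_\pm>0$ and $\mathbf t\ne\pm\mathbf s$. If $\lambda=1$, it can be made equal to $\Gamma(1,\kappa)$ with, in addition, $t_\pm>0$.
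\end{lemma}

\pf First, $\Gamma$ is the supremum of $R^2$ over those $\psi\in(0,\pi)$ with $\ell>0$ and $A>0$. To see this, note that $\ell=1+(\lambda-2)\sin^2(\psi/2)$. If $\lambda\le2$, then $\ell\le1$ and $A>0$ is automatic. If $\lambda>2$, replacing $\psi<\pi/2$ by $\pi-\psi$ increases $B$ and $|A|$, and $A\ge1$ for $\psi\ge\pi/2$. Endpoints are handled by continuity.

Fix such a $\psi$. In the coordinates of (\ref{M}), take
\[
\mathbf w=(1,0),\qquad\mathbf s=(\sin\tfrac\psi2,\cos\tfrac\psi2),\qquad\mathbf t=(\sin\psi,\cos\psi).
\]
Then $\mathbf t\perp e$ and $\ip{\mathbf w-\mathbf a}{e}=\ell$, so $\mathbf h=h^*$. Since $AB>0$, the eigenvectors of $M$ are $e_+=(\sin\eta,\cos\eta)$ and $e_-=(\cos\eta,-\sin\eta)$, where $\eta\in(0,\pi/4)$ is given by
\[
\cot2\eta=\frac{R^2-A^2+B^2}{2AB}=\frac{\tau R+B}{A}.
\]
Change to the basis $(e_+,e_-)$ and let $S=\operatorname{diag}(\kappa,1)$ in that basis. Equality holds in (\ref{eq}), so the ratio is $R^2$. The new coordinates are
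\[
\mathbf w=(\sin\eta,\cos\eta),\quad
\mathbf s=\big(\cos(\tfrac\psi2-\eta),\sin(\tfrac\psi2-\eta)\big),\quad
\mathbf t=\big(\cos(\psi-\eta),\sin(\psi-\eta)\big).
\]
We have $B\sin\psi-A\cos\psi=\ell-\cos\psi>0$. Hence $\cot2\eta\ge B/A>\cot\psi$, that is, $\eta<\psi/2$. This shows that $w_\pm$, $s_\pm$ and $t_-$ are positive.

For $\lambda=1$, use the maximizer from Lemma~\ref{l2}. It remains to show that $\psi-\eta<\pi/2$, which is clear if $u\le1$. If $1<u\le2$, then $\tau R\le1/2$, $B\le1/2$ and $A\ge1$, so $\eta\ge\pi/8$. Also $\cos\psi=(1-u)/(1+u)\ge-1/3$, so $\psi-\pi/2\le\arcsin(1/3)<\pi/8$. \qed

\subsection{Proofs of the main results}
\subsubsection{Theorem~\ref{t1}}
Fix an arm and drop the subscript $j$. In particular, $D$ and $d_i$ now stand for $D_j$ and $d_{ji}$. Write $c_i\approx c_i'$ if $n^{-1}\sum_i|c_i-c_i'|^2=o_p(1)$. Given $\Dn$, the $\epsilon_i$ are independent and centered, with bounded variances. By Chebyshev's inequality, for arrays computed from $\Dn$,
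\begin{equation}\label{F}
c_i\approx c_i'\quad\Longrightarrow\quad n^{-1/2}\sum_i(c_i-c_i')\epsilon_i=o_p(1).
\end{equation}
Put $\hat e_i=1-d_i\hat a(x_i)$. For every bounded function $f$, Assumption~\ref{a2} gives
\begin{equation}\label{lln}
n^{-1}\sum_i\hat e_if(x_i)=\ip{\omega-a}f+o_p(1).
\end{equation}
By (\ref{dr}) and (\ref{F}),
\[
\sqrt n\,\hat\theta=\frac1{\sqrt n}\sum_i[m(x_i)+a(x_i)\epsilon_i]+J_n+o_p(1),\qquad
J_n=\frac1{\sqrt n}\sum_i\hat e_i[\hat m(x_i)-m(x_i)].
\]
We shall show that
\begin{equation}\label{J}
J_n=n^{-1/2}\sum_i\{\Pi(\omega-a)\}(x_i)\,\epsilon_i+o_p(1).
\end{equation}
Then $\hat\Delta$ has influence function $(m_1-m_0-\Delta)+D_1h_1(Y-m_1)-D_0h_0(Y-m_0)$. Its three terms are uncorrelated, and the theorem follows from the central limit theorem.

\medskip\noindent(a) \textbf{Linear $OR$ model.}
By (\ref{lln}), $J_n=\ip{\omega-a}X^T\sqrt n(\hat\gamma-\gamma)+o_p(1)$. Also $\sqrt n(\hat\gamma-\gamma)=\E[DXX^T]^{-1}n^{-1/2}\sum_ix_i\epsilon_i+o_p(1)$. Together these give (\ref{J}).

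\medskip\noindent(b) \textbf{Single-index $OR$ model.}
In this part, $\alpha$ denotes the outcome index. Let $U=\alpha^TX$, $u_i=\alpha^Tx_i$ and $z_{ik}=(u_k-u_i)/b$. Let $f$ be the density of $U$, which is bounded, and put $f^*(u)=f(u)\E[D|U=u]$. For any bounded function $\xi$ of $(X,D)$ and any bounded, compactly supported $L$,
\begin{equation}\label{sm}
\frac1{nb}\sum_k\xi_kL(z_{ik})\approx\varphi(u_i)\int L,\qquad\varphi(u)=f(u)\E[\xi|U=u].
\end{equation}
Indeed, the term $k=i$ is $O(1/(nb))$. Given $u_i$, the rest has variance $O(1/(nb))$ and mean $(1-1/n)\int L(z)\varphi(u_i+bz)dz$. As a function of $u_i$, this mean tends to $\varphi\int L$ in $L^2(\mathbb R)$ by continuity of translations, and hence in $L^2(f)$. In particular, $\hat f_i:=(nb)^{-1}\sum_kd_kK(z_{ik})\approx f^*(u_i)$.

Define
\[
W_{ik}(\beta)=\frac{d_kK(\beta^T(x_k-x_i)/b)}{\sum_ld_lK(\beta^T(x_l-x_i)/b)},\qquad
F_i(\beta)=\sum_kW_{ik}(\beta)[r(u_k)-r(u_i)],
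\]
and $c_k(\beta)=\sum_i\hat e_iW_{ik}(\beta)$. Then
\begin{equation}\label{split}
J_n=n^{-1/2}\sum_kc_k(\hat\alpha)\epsilon_k+n^{-1/2}\sum_i\hat e_iF_i(\hat\alpha).
\end{equation}
Choose $c_0>0$ with $K>0$ on $[-2c_0,2c_0]$. By Bernstein's inequality on a grid of $O(1/b)$ intervals, the following holds with probability tending to one. Every interval of length $4b$ contains at most $Cnb$ of the $u_k$, and every subinterval of the support of length $c_0b$ contains at least $nb/C$ of the $u_k$ with $d_k=1$. We work on this event. At the cost of an arbitrarily small probability, we also suppose that $\max_i|\hat e_i|\le C$ and that $\hat\alpha$ lies in the ball $\mathcal B$ of radius $C/\sqrt n$ about $\alpha$. This radius is $o(b)$. So, uniformly in $\beta\in\mathcal B$, the denominators are of exact order $nb$, and
\begin{equation}\label{W}
\|\nabla^sW_{ik}(\beta)\|\le C'(nb)^{-1}b^{-s}\,1\{|u_i-u_k|\le2b\},\qquad s=0,1,2.
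\end{equation}

\emph{The first term of (\ref{split}).} By (\ref{W}), each $c_k$ is Lipschitz on $\mathcal B$ with constant $O(1/b)$. Conditionally on $\Dn$, apply symmetrization and the sub-Gaussian entropy bound (\cite[Lemma 2.3.6 and Corollary 2.2.8]{vw}) on the finite-dimensional ball $\mathcal B$. This gives
\[
\E\Big[\sup_{\beta\in\mathcal B}\Big|n^{-1/2}\sum_k\{c_k(\beta)-c_k(\alpha)\}\epsilon_k\Big|\ \Big|\ \Dn\Big]=O\Big(\frac1{\sqrt n\,b}\Big)=o(1).
\]
Next, $c_k(\alpha)=d_k(nb)^{-1}\sum_iK(z_{ik})\hat e_i/\hat f_i$, and $\hat e_i/\hat f_i\approx[1-d_ia(x_i)]/f^*(u_i)$. The matrix with entries $K(z_{ik})/(nb)$ has bounded row and column sums, so it preserves the relation $\approx$. By (\ref{sm}),
\[
c_k(\alpha)\approx d_k\frac{\E[1-Da(X)|U=u_k]}{\E[D|U=u_k]}=d_k\,\E[(\omega-a)(X)|U=u_k,D=1].
\]
By (\ref{F}), the first term of (\ref{split}) thus has the form (\ref{J}), with the projection onto the functions of $U$.

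\emph{The second term of (\ref{split}).} Expanding $r$ at $u_i$ gives $|F_i(\alpha)|=O(b^2+b|T_i|)$, where $T_i=(nb)^{-1}\sum_kd_kz_{ik}K(z_{ik})$. Given $u_i$, the variance of $T_i$ is $O(1/(nb))$. Its mean is bounded, and by symmetry of $K$ it is $O(b)$ unless $u_i$ is within $b$ of an endpoint of one of the subintervals in Assumption~\ref{a3}. That exception has probability $O(b)$. Hence
\begin{equation}\label{bias}
n^{-1}\sum_i|F_i(\alpha)|=O_p\big(b^2+\sqrt{b/n}\big)=o_p(n^{-1/2}).
\end{equation}
This completes the proof if $\hat\alpha=\alpha$. Otherwise, differentiate:
\begin{align*}
\nabla F_i(\alpha)&=\frac1{nb^2\hat f_i}\sum_kd_kK'(z_{ik})(x_k-x_i)[r(u_k)-r(u_i)-F_i(\alpha)]\\
&=\frac{r'(u_i)}{nb\hat f_i}\sum_kd_kz_{ik}K'(z_{ik})(x_k-x_i)+O\big(b+|F_i(\alpha)|/b\big).
\end{align*}
Since $\int zK'(z)dz=-1$, (\ref{sm}) and (\ref{bias}) give $n^{-1}\sum_i\|\nabla F_i(\alpha)-Z(x_i)\|=o_p(1)$. By (\ref{W}), $\nabla^2F_i=O(1/b)$ on $\mathcal B$. Taylor's formula and (\ref{lln}) now show that the second term of (\ref{split}) equals
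\[
\ip{\omega-a}Z^T\sqrt n(\hat\alpha-\alpha)+o_p(1).
\]
By (\ref{sls}), this has the form (\ref{J}) with the projection onto the span of $Z$. As $Z$ is orthogonal to the functions of $U$, the two projections add up to $\Pi$. This proves (\ref{J}).

\medskip\noindent(c) \textbf{Assumption~\ref{a2} for the single-index $PS$ fit.}
Apply the counting bounds of (b) to the propensity index, in both arms. They keep all $\hat p(x_i)$ away from $0$ and $1$. The analogue of (\ref{W}) shows that replacing $\hat\alpha$ by $\alpha$ changes the $\hat p(x_i)$ by $O_p(1/(\sqrt n\,b))$, uniformly in $i$. Finally, (\ref{sm}) applied to the numerator and the denominator shows that the limit is the probability of treatment given the index. \qed

\subsubsection{Theorem~\ref{t2} and Corollary~\ref{c1}}
By (\ref{lk}), $\|a_j\|_j^2=\lambda_j\ip{a_j}{\omega_j}_j$. Apply Lemma~\ref{l1} in $\mathcal H_j$, with $S$ the multiplication by $\sigma_j^2/\operatorname{ess\,inf}\sigma_j^2$. Together with Lemma~\ref{l2}, this proves Theorem~\ref{t2}.

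For the corollary, use the inner product $\ip{f}{f'}^\sigma=\ip{\sigma_jf}{\sigma_jf'}_j$. Uniformly in $i$, we have $\hat m_j(x_i)-m_j(x_i)=\dot m_j(x_i)^T(\hat\gamma_j-\gamma_j)+O_p(1/n)$. In particular, $n^{-1}\sum_id_{ji}\hat a_j(x_i)[y_i-\hat m_j(x_i)]=O_p(n^{-1/2})$, so the estimator of $\lambda_j^\sigma$ may be replaced by its limit. Put $a=a_j/\lambda_j^\sigma$. The argument in Section~6.2.1(a) gives (\ref{h}) with
\[
h_j=a+\ip{\omega_j-a}{\dot m_j}_j^TI_j^{-1}\dot m_j/\sigma_j^2=a+\Pi^\sigma(\omega_j-a),
\]
where $\Pi^\sigma$ is the $\ip\cdot\cdot^\sigma$-orthogonal projection onto the span of $\dot m_j/\sigma_j^2$. Moreover, $\ip aa^\sigma=\ip a{\omega_j}^\sigma$. Lemma~\ref{l1} with $\lambda=1$ and $S=I$ gives $V_j\le\frac43V_j^*$. \qed

\subsubsection{Theorem~\ref{t3}}
In both constructions, $m_0=m_1$ and $\sigma_0=1$. As a parameter $\delta$ tends to zero, $V_1^*\to\infty$, while $a_0$ and $\omega_0$ stay bounded. Then $V_0$ and $V_0^*$ stay bounded, and $\Sigma/\Sigma_1$ has the same limit as $V_1/V_1^*$.

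\medskip\noindent(a) \textbf{Logistic $PS$ model.}
Take vectors as in Lemma~\ref{l3}, and put $c=\sum_\pm t_\pm(1-w_\pm/a_\pm)$. Let $m_0=m_1=0$, and let $X=(1,X_1,X_2)$ take the following five values.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & Probability & $X_1$ & $X_2$ & $p_1$\\
\midrule
Two rare points & $\delta w_\pm$ & $\operatorname{logit}(\delta^2/a_\pm)$ & $t_\pm$ & $\delta^2/w_\pm$\\
Auxiliary point & $\delta^3/(1/2-\delta)$ & $0$ & $c$ & $\delta$\\
Two common points & half of the rest each & $\pm1$ & $0$ & $\operatorname{expit}(\pm1)+\zeta_\pm$\\
\bottomrule
\end{tabular}
\end{center}
The rare points are distinct because $\mathbf t$ and $\mathbf a$ are not parallel. Let $\sigma_1^2=\kappa$ at the rare point $+$, and $\sigma_1^2=1$ elsewhere.

Consider the expected logistic score $\E[X\{p_1(X)-\operatorname{expit}(X_1)\}]$ at $\beta=(0,1,0)$. Its last coordinate is $c\delta^3-c\delta^3=0$. Its first two coordinates vanish for a suitable choice of $\zeta_\pm=O(\delta^3\log(1/\delta))$. By strict concavity, $\beta^*=(0,1,0)$. So the limiting weight at the rare points is $a_\pm/\delta^2$.

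Identify $\mathcal H_1$ isometrically with $\mathbb R^5$, by multiplying the value at each point $x$ by $P(X=x,D=1)^{1/2}$. This probability is $\delta^3$ at each rare point and $O(\delta^4)$ at the auxiliary point. As $\delta\to0$,
\[
\delta^{1/2}\omega_1\to(\mathbf w,0,0,0),\qquad\delta^{1/2}a_1\to(\mathbf a,0,0,0),\qquad\delta^{-3/2}X_2\to(\mathbf t,0,0,0).
\]
The functions $1$ and $X_1$ tend to two independent vectors supported on the common points. Hence $\Pi_1$ converges, and $\delta^{1/2}h_1\to(\mathbf h,0,0,0)$. It follows that $\lambda_1\to\|\mathbf a\|^2/\ip{\mathbf a}{\mathbf w}=\lambda$ and $V_1/V_1^*\to\ip{S\mathbf h}{\mathbf h}/\ip{S\mathbf w}{\mathbf w}$. A diagonal sequence proves (a).

\medskip\noindent(b) \textbf{Single-index $PS$ model.}
We first explain how to realize two partitions. Take a population with finitely many cells, and two partitions of the cells whose block numbers $l,l'\in\{1,2,\dots\}$ jointly determine the cell. Let $\xi$ be a symmetric random sign, and let $\upsilon,\upsilon'$ be uniform on $(0,1)$. Take these independent of each other and of the pair (cell, $D$). Put $X_1=\xi(l-\upsilon)$ and $X_2=l'-\upsilon'$, and use $X_1$ as the $PS$ index.

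For $\hat\Delta_9$, let $X=(X_1,X_2)$ and $m_0=m_1=X_2$, so that $Z_j=(X_1,0)$. For $\hat\Delta_5$, let $X$ consist of $X_1$ and the indicators of the values of $l'$, and let $m_0=m_1=0$. Assumptions 1--3 hold. Because of $\xi$, the function $X_1$ is orthogonal in $\mathcal H_j$ to all functions of the cell and $X_2$. So, on functions of the cell, $G_j$ and $\Pi_j$ are the within-arm averages over the blocks of the first and second partition. Also $a_j=G_j\omega_j$, since
\begin{equation}\label{G}
\E[\omega_j(X)|\alpha^TX,D=j]=\frac{\E[p_j(X)\omega_j(X)|\alpha^TX]}{P(D=j|\alpha^TX)}=\frac1{P(D=j|\alpha^TX)}.
\end{equation}

Now take the positive vectors of Lemma~\ref{l3} for $\lambda=1$. Use cells $1,\dots,2N$ and the partitions
\[
\{1,2\},\{3,4\},\dots,\{2N-1,2N\}\qquad\text{and}\qquad\{1\},\{2,3\},\dots,\{2N-2,2N-1\},\{2N\}.
\]
In odd cells $k$, put $w_k=w_+$ and $\sigma_1^2=\kappa$. In even cells, put $w_k=w_-$ and $\sigma_1^2=1$. Choose positive numbers $\nu_k$ with
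\[
\nu_{2l-1}/\nu_{2l}=s_+/s_-,\qquad\nu_{2l+1}/\nu_{2l}=t_+/t_- .
\]
Give cell $k$ a probability proportional to $\nu_kw_k$, and the propensity score $\delta\nu_k/w_k$.

Then $P(\text{cell }k,D=1)$ is proportional to $\nu_k^2$. So the map $f\mapsto(\delta\nu_kf_k)_k$ is a multiple of an isometry from the cell functions in $\mathcal H_1$ to $\mathbb R^{2N}$. It sends $\omega_1$ to $(w_+,w_-,w_+,w_-,\dots)$. Write each two-cell block with its odd coordinate first. Then $G_1$ acts on each block of the first partition as the projection onto $\mathbf s$, and $\Pi_1$ acts on each two-cell block of the second as the projection onto $\mathbf t$.

Thus $a_1$ is sent to $(a_+,a_-,a_+,a_-,\dots)$. The image of $h_1$ equals $\mathbf h$ on each of the $N-1$ two-cell blocks of the second partition, and equals $w_+$ and $w_-$ on the two end cells. Therefore
\[
V_1/V_1^*=\{(N-1)\Gamma(1,\kappa)+1\}/N .
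\]
Let $\delta\to0$ and then $N\to\infty$. The matching upper bound is Theorem~\ref{t2}, since $\Gamma$ increases with $\kappa$. \qed

\subsubsection{Theorem~\ref{t4}}
Drop the subscript $j$. By (\ref{G}), $a=G\omega$, so $h=T\omega$ with $T=\Pi+(I-\Pi)G$. Both projections fix the constants and preserve their orthogonal complement. The projection of $\omega$ onto the constants is $\bar\omega=1/P(D=j)$, and $\|\omega-\bar\omega\|^2=L$. Hence
\begin{equation}\label{cen}
\|h\|^2-\|\omega\|^2=\|T(\omega-\bar\omega)\|^2-L\ \in\ \big[-L,\ (\|T\|^2-1)L\big].
\end{equation}

We compute $\|T\|$ by the two-subspace theorem of \cite{halmos}. It splits the space into two orthogonal invariant parts. On the first, $G$ and $\Pi$ commute. On the second, up to unitary equivalence,
\[
\Pi=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad G=\begin{pmatrix}C^2&CE\\CE&E^2\end{pmatrix},
\]
where $C$ and $E$ are commuting, injective, positive operators with $C^2+E^2=I$. On the first part, $T$ is an orthogonal projection that fixes the constants, so it has norm one. On the second,
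\[
TT^*=\begin{pmatrix}I&CE\\CE&E^2\end{pmatrix}.
\]
At a spectral value $\rho$ of $C$, the larger eigenvalue of this matrix is $1+\frac12\rho(\sqrt{4-3\rho^2}-\rho)$. The added term vanishes at $\rho=0$ and $\rho=1$ and is positive in between. It is at most $1/3$, because $(\rho^2+\frac23)^2-\rho^2(4-3\rho^2)=4(\rho^2-\frac13)^2$. The spectra of $C^2$ and $\Pi G\Pi$ agree outside $\{0,1\}$. Therefore $\|T\|^2=1+\phi$ with $\phi\le1/3$, and (\ref{cen}) gives (\ref{third}). As $C$ and $E$ are injective, $\phi=0$ holds exactly when the second part is trivial, that is, when $G$ and $\Pi$ commute.

It remains to show that a positive $\phi$ cannot be reduced. Let $Q$ be the given law of $X$ in arm $j$, and take $f$ with $\int f\,dQ=0$ and $|f|\le1/4$. Consider the population with covariate law $(1+f)dQ$ and $p_j=1/\{2(1+f)\}$. It has $P(D=j)=1/2$, covariate law $Q$ in arm $j$, and $\omega-\bar\omega=2f$. Multiples of such $f$ are dense in the orthogonal complement of the constants, on which $T$ has squared norm $1+\phi$. The claim follows from (\ref{cen}). \qed

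\subsubsection{Theorem~\ref{t5}}
Write $\tilde\Delta=n^{-1}\sum_i(d_{1i}-d_{0i})\tilde\omega_iy_i$. Fix $j$ and work in the Euclidean space indexed by the units of arm $j$. Unbiasedness means that $\ip{\tilde\omega}f=\sum_{i=1}^nf(x_i)$ whenever $f$ is a linear function or a stratum indicator.

Taking indicators shows that $\hat a_j$ is the vector of stratum averages of $\tilde\omega$. Hence $\|\hat a_j\|^2=\ip{\hat a_j}{\tilde\omega}$. Let $\Pi$ be the hat matrix of the regression. Taking $f=\hat m_j$ shows that
\[
n\hat\theta_j=\ip{\tilde\omega}{\Pi y}+\ip{\hat a_j}{y-\Pi y}=\ip hy,\qquad h=\hat a_j+\Pi(\tilde\omega-\hat a_j).
\]
Apply Lemma~\ref{l1} with $\lambda=1$ and $S$ proportional to $\operatorname{diag}\{\sigma_j^2(x_i)\}$. The two arms are independent given $\Dn$, so their conditional variances add. \qed

\begin{thebibliography}{99}
\bibitem{ahrens} Ahrens, A., Chernozhukov, V., Hansen, C., Kozbur, D., Schaffer, M. and Wiemann, T. (2025). An introduction to double/debiased machine learning. arXiv:2504.08324.
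\bibitem{bcv} Benkeser, D., Cai, W. and van der Laan, M. J. (2020). A nonparametric super-efficient estimator of the average treatment effect. \textit{Statistical Science}, 35(3), 484--495.
\bibitem{bcvg} Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. \textit{Biometrika}, 104(4), 863--880.
\bibitem{bdfo} Bruns-Smith, D., Dukes, O., Feller, A. and Ogburn, E. L. (2023). Augmented balancing weights as linear regression. arXiv:2304.14545.
\bibitem{dvw} Dukes, O., Vansteelandt, S. and Whitney, D. (2021). On doubly robust inference for double machine learning in semiparametric regression. arXiv:2107.06124.
\bibitem{guo} Guo, K., Ye, C., Fan, J. and Zhu, L. (2020). Doubly robust estimation of average treatment effect revisited. arXiv:2005.14508.
\bibitem{hahn} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \textit{Econometrica}, 66(2), 315--331.
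\bibitem{halmos} Halmos, P. R. (1969). Two subspaces. \textit{Transactions of the American Mathematical Society}, 144, 381--389.
\bibitem{hry} Huang, X., Ryu, E. K. and Yin, W. (2019). Tight coefficients of averaged operators via scaled relative graph. arXiv:1912.01593.
\bibitem{ichimura} Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \textit{Journal of Econometrics}, 58, 71--120.
\bibitem{kmz} Kalavasis, A., Mehrotra, A. and Zampetakis, M. (2024). Smaller confidence intervals from IPW estimators via data-dependent coarsening. arXiv:2410.01658.
\bibitem{ks} Kang, J. D. Y. and Schafer, J. L. (2007). Demystifying double robustness: a comparison of alternative strategies for estimating a population mean from incomplete data. \textit{Statistical Science}, 22(4), 523--539.
\bibitem{ll} Lyu, L. and Liu, M. (2023). Improve efficiency of doubly robust estimator when propensity score is misspecified. arXiv:2301.02162.
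\bibitem{rrz} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \textit{Journal of the American Statistical Association}, 89(427), 846--866.
\bibitem{rhy} Ryu, E. K., Hannah, R. and Yin, W. (2019). Scaled relative graph: nonexpansive operators via 2D Euclidean geometry. arXiv:1902.09788.
\bibitem{tan} Tan, Z. (2007). Comment: Understanding OR, PS and DR. \textit{Statistical Science}, 22(4), 560--568.
\bibitem{vlc} van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\bibitem{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\bibitem{white} White, H. (1982). Maximum likelihood estimation of misspecified models. \textit{Econometrica}, 50(1), 1--25.
\bibitem{ytl} Yang, C., Thomas, L. E. and Li, F. (2026). Demystify doubly-robust estimation: the role of overlap. arXiv:2602.01648.
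\end{thebibliography}
\end{document}
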